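# On the Universality of Arbitrary Shortcut Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—Universal approximation theorems are usually proved one architecture at a time. Which of all possible wirings are universal? We answer this question for networks on arbitrary directed acyclic graphs in which every node has a shortcut to the output. For $n$ inputs, let $\beta$ be the least number of vertex cuts of size at most $n-1$ such that every node lies behind one of them. For every smooth non-polynomial activation, a family of such networks approximates all smooth functions together with their derivatives if and only if $\beta$ is unbounded on the family. No assumption is made on width, depth or fan-in. Next, we show that all shortcut wirings with $N$ neurons of fan-in at least $n$ attain the classical rate $N^{-r/n}$ on $C^r$, and that these wirings are also universal with ReLU. Finally, we remove the shortcuts and prove that every sufficiently large network whose neurons have no bottleneck of width at most $n$, other than the input layer, approximates a given continuous function.

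**Impact Statement**—Architecture search, pruning and random wiring produce graphs that existing approximation theorems do not cover. The criteria below are read from the graph alone. They also identify what shortcuts contribute: once every node is connected to the output, a wiring can fail only for the reason that Hilbert found in his work on superpositions.

**Index Terms**—Shortcut network, network topology, universal approximation, vertex cut, superposition

## I. INTRODUCTION

Modern networks are graphs rather than stacks of layers. Residual [2], dense [3] and randomly wired [4] networks differ mainly in their edges. Approximation theory, however, is concentrated on two extremes: one wide hidden layer [5]–[7], and many narrow, fully connected layers [8], [9].

Fan *et al.* [1] asked about the networks between these extremes. They introduced a family $\Omega$ in which each hidden neuron has one inbound edge and a shortcut to the output. For one input variable, they proved that all sufficiently large members approximate a given continuous function, however they are wired. They also proposed using such equivalences in architecture search. With several inputs the wiring does matter, since a narrow part of the graph can discard information. The problem is then to decide which wirings are universal.

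There is a classical obstruction. Hilbert observed that a fixed superposition of functions of fewer than $n$ variables has too few Taylor coefficients to produce all functions of $n$ variables [17]. A huge network can be a small superposition in disguise, when all its neurons lie behind a few narrow cuts. Our main result is that, with shortcuts, nothing else can go wrong.

We make three contributions.

1. We characterize the shortcut wirings that approximate all smooth functions with their derivatives (Theorem 1). The criterion is the same for every smooth non-polynomial activation, and it applies even when every neuron has only two parents.
2. We extend the equivalence of the family $\Omega$ to every dimension, with the rate $N^{-r/n}$ for smooth activations (Theorem 2) and qualitatively for ReLU (Theorem 4).
3. We prove a universal approximation theorem for arbitrary bottleneck-free graphs without shortcuts (Theorem 3). Its bottleneck threshold is sharp.

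## II. RELATED WORK

One hidden layer with a continuous non-polynomial activation is uniformly dense in the continuous functions on a cube [5]. Derivatives were treated in [6], and the rate $N^{-r/n}$ is due to Mhaskar [7]. For scalar outputs, deep ReLU networks are universal at width $n+1$ [8], and general activations are covered at slightly larger width [9]. Width $n$ is insufficient for continuous monotone activations [10], [11].

There are also theorems for residual networks [12], convolutional networks [13] and finite-element sparsity patterns [14], and conversions between wide and deep networks [15], [16]. Each of these works with a prescribed or purpose-built architecture. Here the graph is given and arbitrary.

Two results are closest to ours. Proposition 3 of [1] covers arbitrary wirings, but only in dimension one. Filom, Kording and Farhoodi [18] adapted Hilbert's argument to show that the smooth functions computed on a fixed graph satisfy algebraic differential equations. Our necessary condition uses the same count, applied to cuts rather than to neurons. To our knowledge, the matching sufficient condition is new.

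We borrow several devices. Monomials are extracted from an activation as in [5], [7], and neurons imitate the identity as in [9]. Disjoint paths certify nonzero determinants as in network coding [19]. Flows are approximated by small steps as in [21].

## III. EXPRESSIVITY

### A. A criterion for universality

**Preliminaries:** Let $n\ge2$ and $Q=[0,1]^n$. A *wiring* $G$ is a finite directed acyclic graph. Its sources are the $n$ inputs, which form the set $X$, and it has an output node $o$ without outgoing edges. The other nodes are hidden neurons, each of which has a path to $o$. Let $V$ be the set of inputs and hidden neurons, numbered in a topological order, and let $\mathrm{pa}(v)$ be the set of parents of $v$.

In a *network on $G$*, the $i$th input has value $x_i$, a hidden neuron has value

$$h_v=\rho\Big(b_v+\sum_{u\in \mathrm{pa}(v)}w_{uv}h_u\Big),$$

and the output is an affine function of its parents. All parameters are arbitrary real numbers. We call $G$ a *shortcut wiring* if $\mathrm{pa}(o)=V$. A *smooth activation* is a non-polynomial $\rho\in C^\infty(\mathbb R)$, such as the sigmoid, tanh, softplus, GELU or SiLU.

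A set $Z\subseteq V$ *screens* a node $v$ if every path from an input to $v$ contains a node of $Z$, endpoints included. For $R\subseteq V$, define

$$\beta(R)=\min\{b:\ \text{there are } Z_1,\dots,Z_b \text{ with } |Z_i|\le n-1 \text{ such that each } v\in R \text{ is screened by some } Z_i\},$$

and put $\beta(G)=\beta(V)$.

Let $D(G)$ be the supremum of the integers $D$ such that every polynomial of degree at most $D$ is a limit of networks on $G$ in $C^r(Q)$, for every $r$. A family of wirings is *smoothly universal* if the networks on its members approximate every $f\in C^\infty(\mathbb R^n)$ arbitrarily well in every norm $C^r(Q)$.

We use Menger's theorem [23] throughout. For node sets $A$ and $B$, the largest number of vertex-disjoint paths from $A$ to $B$ equals the least size of a node set meeting all such paths. A path may consist of one node.

**Theorem 1:** *For every smooth activation and every shortcut wiring $G$,*

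$$\frac{1}{\sqrt2}\,\beta(G)^{1/(n^2-n)}-2\ \le\ D(G)\ <\ 2n^2\beta(G)^2. \tag{1}$$

*A family of shortcut wirings is smoothly universal if and only if $\beta$ is unbounded on it.*

We prove the two directions separately. Neither of the following propositions assumes shortcuts. The first involves $\beta(\mathrm{pa}(o))$ and the second involves $\beta(V)$, and shortcuts make these numbers equal.

### B. Many cuts give universality

**Proposition 1:** *Let $\rho$ be a smooth activation, $G$ any wiring, $R=\mathrm{pa}(o)$ and $D\ge1$. If*

$$\beta(R)>n!\binom{n+D}{n}^{n-1},$$

*then $D(G)\ge D$.*

**Sketch of analysis:** It suffices that the Taylor polynomials of the nodes in $R$ span all polynomials of degree at most $D$ without constant term. Otherwise some functional $\Lambda$, depending on the weights, annihilates them. Since $\Lambda$ has boundedly many coefficients, it can constrain the weights of only boundedly many neurons. At every other neuron, annihilation passes from the neuron to its parents. We push it toward the inputs until it stops. There are only boundedly many places where it can stop, and each gives a narrow cut.

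**Preliminaries:** Choose $t_0$ with $\rho^{(k)}(t_0)\neq0$ for $1\le k\le D$. Such a point exists because $\rho^{(D)}$ has no zero on some interval, and there each lower derivative has finitely many zeros by Rolle's theorem. Put

$$\phi(z)=\frac{\rho(t_0+z)-\rho(t_0)}{\rho'(t_0)}=\sum_{k=1}^{D}\phi_kz^k+O(z^{D+1}),\qquad \phi_1=1,\quad \phi_k\ne0. \tag{2}$$

A network with activation $\phi$ is also a network with activation $\rho$ on the same wiring, since the affine changes can be absorbed into the parameters. We therefore use $\phi$, with zero hidden biases.

Regard the weights entering hidden neurons as indeterminates $w$, and let $\mathbb F=\mathbb R(w)$. Let $J$ be the $\mathbb F$-space of polynomials in $x$ of degree at most $D$ without constant term. Products in $J$ are truncated after degree $D$. Its dimension is $K=\binom{n+D}{n}-1\ge n$. Coefficients of elements of $J$, and of functionals on $J$, refer to the monomial basis.

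The Taylor polynomial $j_v\in J$ of $h_v$ at the origin is $x_i$ at the $i$th input. At a hidden neuron it is

$$j_v=\sum_{k=1}^D\phi_k\Big(\sum_{u\in\mathrm{pa}(v)}w_{uv}\,j_u\Big)^k. \tag{3}$$

Its linear part $g_v$ satisfies $g_v=\sum_u w_{uv}g_u$. The *rank* of a set of nodes is the dimension over $\mathbb F$ of the span of their linear parts.

**Lemma 1:** *If $\{j_v:v\in R\}$ spans $J$, then $D(G)\ge D$.*

*Proof.* Some $K\times K$ minor of the coefficient matrix is a nonzero polynomial in $w$. Fix real weights at which it does not vanish. For $1\le|\alpha|\le D$, some real combination of the functions $h_v$, $v\in R$, has the form $F_\alpha=x^\alpha+E_\alpha$, where all derivatives of $E_\alpha$ of order at most $D$ vanish at $0$.

On $Q$, a derivative of order $s$ of $\delta^{-|\alpha|}E_\alpha(\delta x)$ is $O(\delta^{\max(s,D+1)-|\alpha|})=O(\delta)$. Thus $\delta^{-|\alpha|}F_\alpha(\delta x)\to x^\alpha$ in every $C^r(Q)$. These networks share their hidden weights, so we may combine them linearly and add a constant. ∎

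**Lemma 2:** *If $A\subseteq V$ has rank $k$, then a single set of at most $k$ nodes screens all of $A$.*

*Proof.* Otherwise Menger's theorem gives $k+1$ disjoint paths from $X$ to $A$. Set the weights to one on these paths and to zero elsewhere. The linear parts at their endpoints become distinct coordinates. Hence a minor of order $k+1$ is a nonzero polynomial, a contradiction. ∎

Let $\Theta$ be a finite list of elements of $\mathbb F$. For a hidden neuron $v$, let $\mathbb F_v(\Theta)$ be the field generated over $\mathbb R$ by $\Theta$ and the weights entering neurons that precede $v$. It contains the coefficients of $j_u$ for all $u<v$. Call $v$ *free over $\Theta$* if its own incoming weights are algebraically independent over $\mathbb F_v(\Theta)$.

**Lemma 3:**

*(a) At most $|\Theta|$ hidden neurons are not free over $\Theta$.*

*(b) Suppose that $v$ is free over $\Theta$, and that a linear functional $L$ on $J$ with coefficients in $\mathbb F_v(\Theta)$ satisfies $L(j_v)=0$. Then $L$ annihilates every non-constant monomial in $\{j_u:u\in\mathrm{pa}(v)\}$.*

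*Proof.* (a) Let $e$ be the number of indeterminates. The transcendence degree of $\mathbb F$ over $\mathbb R(\Theta)$ is at least $e-|\Theta|$. Adjoin the weights to $\mathbb R(\Theta)$ one neuron at a time, in order. Transcendence degrees add along this tower. A free neuron contributes its number of incoming weights, and any other neuron contributes at least one less.

(b) Write $w_v$ for the incoming weights of $v$, and $j^\alpha$ for a monomial in the Taylor polynomials of its parents. By (3),

$$0=L(j_v)=\sum_{1\le|\alpha|\le D}\phi_{|\alpha|}\frac{|\alpha|!}{\alpha!}\,L(j^\alpha)\,w_v^\alpha .$$

Each $L(j^\alpha)$ lies in $\mathbb F_v(\Theta)$, so it vanishes by freeness. Monomials with $|\alpha|>D$ are already zero in $J$. ∎

Given a functional $\Lambda$ on $J$, call a set $Z\subseteq V$ *null* if $\Lambda$ annihilates every non-constant monomial in $\{j_z:z\in Z\}$. Subsets of null sets are null.

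**Lemma 4:** *If $\Lambda\ne0$, every null set has rank at most $n-1$.*

*Proof.* Suppose that $n$ of the linear parts are independent. For each $k\le D$, the degree-$k$ monomials in the corresponding $j_z$ have lowest-order terms that span the homogeneous polynomials of degree $k$. By descending induction on $k$, all these monomials together span $J$. Hence $\Lambda=0$. ∎

**Analysis of Proposition 1:** Suppose that $\{j_v:v\in R\}$ does not span $J$. Fix a nonzero $\mathbb F$-linear functional $\Lambda$ that annihilates it. By Lemma 1, it suffices to deduce that $\beta(R)\le n!(K+1)^{n-1}$.

*Step 1: A short list of sets.* Consider nodes $z_1>z_2>\dots>z_k$ with $k\le n-1$. Let $\Theta_i$ be the list of the $iK$ coefficients of $\Lambda,j_{z_1},\dots,j_{z_{i-1}}$. Call $\{z_1,\dots,z_k\}$ *terminal* if, for every $i$, the node $z_i$ is an input or is not free over $\Theta_i$.

By Lemma 3(a), once $z_1,\dots,z_{i-1}$ are chosen, there are at most $iK+n$ choices for $z_i$. Allowing one more choice for ending the sequence, the number of terminal sets is at most

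$$\prod_{i=1}^{n-1}(iK+n+1)\le n!\,(K+1)^{n-1}. \tag{4}$$

*Step 2: For every $v\in R$, there is a terminal set $Z$ with $g_v\in\mathrm{span}\{g_z:z\in Z\}$.*

If $\{v\}$ is terminal, take $Z=\{v\}$. Otherwise $v$ is hidden and free over the coefficients of $\Lambda$. Lemma 3(b) then shows that $\mathrm{pa}(v)$ is null.

Let $\mathcal Z$ be the collection of null sets whose linear parts are independent and have $g_v$ in their span. It is nonempty, because it contains a subset of $\mathrm{pa}(v)$. Choose $Z\in\mathcal Z$ of largest size and, subject to this, with the smallest sum of positions in the topological order. By Lemma 4, $Z=\{z_1>\dots>z_k\}$ with $k\le n-1$.

Suppose that some $z_i$ is hidden and free over $\Theta_i$. Let $q$ be any monomial in $\{j_z:z\in Z\setminus\{z_i\}\}$, possibly $q=1$. The coefficients of $q$ lie in $\mathbb F_{z_i}(\Theta_i)$. Indeed, the coefficients belonging to later members of $Z$ are listed in $\Theta_i$, and those belonging to earlier members involve only earlier weights.

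Thus $L(p)=\Lambda(qp)$ is a functional with coefficients in that field. Also $L(j_{z_i})=0$, because $Z$ is null. Applying Lemma 3(b) for every $q$, and recalling that $Z\setminus\{z_i\}$ is null, we conclude that

$$Z'=(Z\setminus\{z_i\})\cup\mathrm{pa}(z_i)$$

is null.

The span of the linear parts of $Z'$ contains that of $Z$. Extend $Z\setminus\{z_i\}$ to a subset $Z''\subseteq Z'$ whose linear parts form a basis of the former span. Then $Z''\in\mathcal Z$. Either $Z''$ is larger than $Z$, or it is obtained by replacing $z_i$ with one of its parents. Both contradict the choice of $Z$. Therefore $Z$ is terminal.

*Step 3: The cuts.* For a terminal set $Z$, the nodes whose linear parts lie in $\mathrm{span}\{g_z:z\in Z\}$ form a set of rank at most $n-1$. By Lemma 2, they are all screened by one set of at most $n-1$ nodes. By Step 2, these screening sets account for all of $R$. Now (4) gives the required bound on $\beta(R)$. ∎

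**Remark 1:** Almost every choice of $w$ works in Lemma 1. In the normalization (2), the hidden weights can therefore be drawn at random. The input scale $\delta$ controls the accuracy, and fitting the output weights is a linear problem. The same hidden neurons serve any number of outputs.

### C. Few cuts prevent universality

**Proposition 2:** *Let $b\ge1$ and $D=2n^2b^2$. There is a nonzero polynomial, depending only on $n$ and $b$, that vanishes on the Taylor coefficients of order at most $D$ at the origin of every network with $C^\infty$ activation and $\beta(G)\le b$. This remains true if each neuron has its own $C^\infty$ activation.*

**Analysis:** If $Z$ screens $u$, then $h_u$ is a smooth function of $(h_z:z\in Z,\ z\le u)$. This follows by induction: either $u\in Z$, or $u$ is hidden and $Z$ screens all its parents.

Take sets $Z_1,\dots,Z_b$ witnessing $\beta(G)\le b$, and let $U$ be their union. Let $v$ be the output or a hidden neuron in $U$. Grouping its parents according to a set that screens them gives

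$$h_v=\rho_v\Big(\sum_{i=1}^b\psi_{v,i}(h_z:z\in Z_i,\ z<v)\Big),$$

where the $\psi_{v,i}$ are smooth, the output comes last in the order, and $\rho_o$ is the identity. The whole network is thus a superposition, with additions, of at most $(b+1)(b(n-1)+1)\le2nb^2$ functions of at most $n-1$ variables.

We now use Hilbert's count [17], [18]. By the chain rule, the $\binom{n+D}{n}$ Taylor coefficients of the output are polynomials in the Taylor coefficients of these functions at the appropriate points. The number of the latter is at most

$$2nb^2\binom{n-1+D}{n-1}<\frac{n+D}{n}\binom{n-1+D}{n-1}=\binom{n+D}{n}.$$

Hence the output coefficients are algebraically dependent.

The relation depends only on the ordered set $U$, the positions of the inputs in it, and its subsets $Z_i$. For given $n$ and $b$ there are finitely many such patterns. The product of their relations is the required polynomial. ∎

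**Analysis of Theorem 1:** The relation in Proposition 2 passes to limits in $C^D(Q)$, and some polynomial of degree at most $D$ violates it. This proves the upper bound in (1), and shows that a family with bounded $\beta$ is not smoothly universal.

For a shortcut wiring, apply Proposition 1 with $R=V$ and $D=D(G)+1$. Since $\binom{n+D}{n}\le(D+1)^n$, we obtain

$$\beta(G)\le n!\,(D(G)+2)^{n(n-1)}.$$

The inequality $n!\le2^{n(n-1)/2}$ gives the lower bound in (1). If $\beta$ is unbounded on a family, then so is $D(G)$. Polynomials approximate every smooth function in every $C^r(Q)$, so the family is smoothly universal. ∎

### D. A family of networks

Let $\Omega_n^N$ consist of the shortcut wirings with $N$ hidden neurons, each having at least $n$ parents. The parents may be any inputs or earlier neurons. This is the $n$-dimensional counterpart of the family $\Omega$ in [1].

Call a hidden neuron *full* if no set of fewer than $n$ nodes screens all its parents. Every hidden neuron of a member of $\Omega_n^N$ is full. Indeed, given fewer than $n$ nodes, we can walk backward to an input, always choosing a parent outside them.

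**Theorem 2:** *Let $\rho$ be a smooth activation. A shortcut wiring with at least $\binom{n+D}{n}-1$ full neurons has $D(G)\ge D$. Consequently, for every $G\in\Omega_n^N$, $r\ge1$ and $f\in C^r(Q)$, some network $F$ on $G$ satisfies*

$$\|f-F\|_\infty\le C_{n,r}\,N^{-r/n}\,\|f\|_{C^r}. \tag{5}$$

*The constant does not depend on the wiring, and the hidden parameters can be chosen independently of $f$.*

**Analysis:** The case $D=0$ is trivial. For $D\ge1$, consider the full neurons in order. Suppose that the Taylor polynomials of those preceding $v$ do not span $J$. Their coefficients lie in $\mathbb F_v(\emptyset)$, so a nonzero functional $\Lambda$ with coefficients in that field annihilates them.

The neuron $v$ is free over the empty list. If $\Lambda(j_v)=0$, then $\mathrm{pa}(v)$ is null by Lemma 3(b). Lemmas 4 and 2 then contradict fullness. Thus each full neuron enlarges the span until it equals $J$, and Lemma 1 applies.

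For (5), take the largest $D$ with $\binom{n+D}{n}\le N+1$, so that $D+2>N^{1/n}$. Jackson's theorem [22] gives a polynomial of degree at most $D$ within $C_{n,r}(D+2)^{-r}\|f\|_{C^r}$ of $f$. For $f$ in the unit ball of $C^r$, these polynomials lie in a bounded subset of a finite-dimensional space. Hence one sufficiently small $\delta$ in Lemma 1 serves all $f$. ∎

**Remark 2:** The order in (5) is optimal among linear spaces of dimension $O(N)$ [22]. It is the order obtained in [7] for one hidden layer. Thus the wide network, the deep network and every network between them in $\Omega_n^N$ attain the same classical rate.

## IV. BOTTLENECK ANALYSIS

We now turn to uniform approximation, in order to cover networks without shortcuts and the ReLU $(\cdot)^+$. Let $\mathcal F(G)$ be the closure in $C(Q)$ of the networks on $G$. The letter $\ell$ always denotes an affine function.

### A. Networks without shortcuts

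Call a hidden neuron *robust* if $X$ is the only set of at most $n$ nodes that screens all its parents. For example, suppose that each hidden neuron either has at least $n+1$ parents or reads all inputs. Then all hidden neurons are robust, by the same backward walk as above.

Define two classes of functions:

$$\mathrm{Wide}_m=\Big\{c_0+\sum_{i=1}^mc_i\rho(\ell_i(x))\Big\},$$

$$\mathrm{Deep}_m=\big\{c_0+c\,y_m:\ y_0=0,\ \ y_i=\rho(c_iy_{i-1}+\ell_i(x))\big\}.$$

**Theorem 3:** *Let $\rho$ be a smooth activation, or let $\rho(t)=\max(t,at)$ with $0\le a<1$. If a wiring $G$ has $N\ge1$ robust neurons, then there are integers $m_1\ge0$ and $m_2\ge1$ with*

$$\mathcal F(G)\supseteq \mathrm{Wide}_{m_1}\cup \mathrm{Deep}_{m_2},\qquad (m_1+1)\,m_2\ge\frac{N}{(n^2+n+1)(1+\log_2N)}. \tag{6}$$

*Consequently, for every $f\in C(Q)$ and $\varepsilon>0$, there is an $N$ such that every wiring with at least $N$ robust neurons carries a network within $\varepsilon$ of $f$.*

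**Sketch of analysis:** We keep a sparse set of neurons nonlinear and use the others as linear relays. A decomposition into paths shows that many selected neurons can operate either in parallel or in series. Their signals may share relays, so we separate them by sending them at different amplitudes.

**Preliminaries:** Let $T$ be a set of hidden neurons. For $v\notin B$, write $B\Rightarrow_Tv$ if there are paths to $v$, one from each node of $B$, that share only $v$ and have no interior node in $T$. This relation persists when $T$ is reduced. We use the following exchange property of disjoint paths, due to Perfect [20]:

$$B\Rightarrow_Tv,\quad B'\Rightarrow_Tv,\quad |B'|>|B|\quad\Longrightarrow\quad B\cup\{z\}\Rightarrow_Tv\ \text{ for some } z\in B'\setminus B. \tag{7}$$

Both (7) and Menger's theorem are applied to paths ending in $\mathrm{pa}(v)$, after deleting the edges that enter $T$.

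Call $v$ *robust without $T$* if the following holds. For every $Z\ne X$ with $|Z|\le n$ and $v\notin Z$, some path from an input to $v$ misses $Z$ and has no interior node in $T$. For $T=\emptyset$ this is robustness.

**Lemma 5:** *Let $v$ be robust without $T$. Let $A$ be a set of hidden neurons other than $v$, one of which has a path to $v$ with no interior node in $T$. Then $B\Rightarrow_{T\cup A}v$ for some $B\subseteq X\cup A$ with $|B|=n+1$.*

*Proof.* Consider the paths from $X\cup A$ to $v$ with no interior node in $T$. A set of at most $n$ nodes other than $v$ that meets them all must be $X$. But the path from $A$ contains no input. Menger's theorem therefore gives $n+1$ such paths sharing only $v$. Shorten each to begin at its last node in $X\cup A$. ∎

**Lemma 6:** *Let $S_0$ be a set of hidden neurons and let $k\ge1$. Suppose that each $v\in S_0$ has a set $P(v)\subseteq X\cup S_0$ with $P(v)\Rightarrow_{S_0}v$, consisting either of $k+1$ nodes or of $k$ inputs. Then there is $S\subseteq S_0$ with $|S|\ge|S_0|/(k^2+k+1)$ such that each $v\in S_0$ satisfies $B\Rightarrow_Sv$ for some set $B$ of $k$ inputs.*

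*Proof.* Join two members of $S_0$ if they belong to a common set $P(v)$. This graph has average degree at most $k(k+1)$. By Turán's theorem [23], it has an independent set $S$ containing at least a fraction $1/(k(k+1)+1)$ of its vertices. In particular, $|P(v)\setminus S|\ge k$ for every $v$.

Let $|Z|<k$ and $v\in S_0\setminus Z$. One of the paths from $P(v)\setminus S$ to $v$ misses $Z$. It starts at an input or at an earlier node of $S_0\setminus(S\cup Z)$, where we repeat the argument. We obtain a path from an input to $v$ that misses $Z$ and has no interior node in $S$. Menger's theorem finishes the proof. ∎

**Analysis of Theorem 3:**

*Step 1: A forest.* Let $S_0$ be the set of robust neurons. If $v\in S_0$ has a proper ancestor in $S_0$, Lemma 5 with $T=\emptyset$ supplies a set $P(v)$ of size $n+1$. Otherwise take $P(v)=X$, which is possible because $v$ is full. Lemma 6 gives $S\subseteq S_0$ with

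$$|S|\ge N/(n^2+n+1),\qquad X\Rightarrow_Ss\quad\text{for all } s\in S.$$

If $s\in S$ has a proper ancestor in $S$, then Lemma 5 and (7) give a node $p(s)\in S$ with

$$X\cup\{p(s)\}\Rightarrow_Ss. \tag{8}$$

The map $p$ makes $S$ a rooted forest. Its roots have no proper ancestor in $G$ that belongs to $S$.

We claim that if $T\subseteq S$ contains none of $p(s),p(p(s)),\dots$, then $s$ is robust without $T$. This is clear for a root. Otherwise, let $Z\neq X$, $|Z|\le n$ and $s\notin Z$. One of the $n+1$ paths in (8) misses $Z$. If it starts at an input, we are done. If it starts at $p(s)$, extend it backward by induction.

*Step 2: Parallel and serial neurons.* Remove from the forest, in rounds, all nodes whose current subtree has only one leaf. Each round at least halves the number of leaves, so there are at most $1+\log_2N$ rounds. Some round removes a set $S'$ with $|S'|\ge|S|/(1+\log_2N)$.

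The set $S'$ is a union of downward paths of the forest, which we call *strands*. No node of one strand is a forest ancestor of a node of another. Call the first node of a strand its head and the last its tail. By Step 1, every head is robust without $S'$.

From each tail $s$, follow a fixed path of $G$ toward $o$, stopping at the next node of $S'\cup\{o\}$. If this node is the head $s'$ of a strand, draw an arrow from the first strand to the second. In that case, Lemma 5 gives $X\cup\{s\}\Rightarrow_{S'}s'$.

The arrows have no cycles, and at most one leaves each strand. Let $T_1$ be the set of heads of strands that receive no arrow, and write $|T_1|=m_1+1$. Following strands and arrows from these heads gives $m_1+1$ sequences that cover $S'$. Let $T_2=\{t_1<\dots<t_{m_2}\}$ be the longest. Then $(m_1+1)m_2\ge|S'|$, and the following properties hold.

- **(W)** Each $t\in T_1$ is robust without $T_1$ and has a path to $o$ with no interior node in $T_1$.
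- **(D)** We have $X\Rightarrow_{T_2}t_1$, and $X\cup\{t_{i-1}\}\Rightarrow_{T_2}t_i$ for $i\ge2$.

To obtain the path in (W), travel along the strand using (8), and then follow the fixed path from its tail. Continue in the same way from the node reached. By the definition of $T_1$, this route never enters another node of $T_1$.

*Step 3: Linear relays.* At a point $t_0$ with $\rho'(t_0)\ne0$,

$$\frac{\rho(t_0+\delta z)-\rho(t_0)}{\delta\rho'(t_0)}\longrightarrow z$$

uniformly on bounded sets. Hence allowing some neurons to use the identity activation does not enlarge $\mathcal F(G)$.

Let $T$ be $T_1$ or $T_2$. Make all neurons outside $T$ linear and without bias, and let each $t\in T$ emit a formal variable $\xi_t$. Every node then carries a linear form in $(x,\xi)$. Later we take $\xi_t$ to be a constant multiple of $h_t$, which amounts to rescaling the weights leaving $t$.

As in Lemma 2, a system of disjoint paths that start in $X\cup T$ and never enter $T$ makes the corresponding minor a nonzero polynomial in the weights. Finitely many such minors can be made nonzero at once.

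*Step 4: The deep class.* Take $T=T_2$. By (D), we can fix the relay weights so that the parents of $t_1$ determine $x$ linearly, and, for each $i\ge2$, some $n+1$ parents of $t_i$ carry

$$M_i\binom{x}{\xi_{t_{i-1}}}+\sum_{k<i-1}d_{ik}\,\xi_{t_k},\qquad \det M_i\neq0 .$$

Put $\xi_{t_k}=\eta^{m_2-k}h_{t_k}$. Applying $M_i^{-1}$ and rescaling the last coordinate, the neuron $t_i$ can form any affine combination of $x+O(\eta)$ and $h_{t_{i-1}}+O(\eta)$, provided the earlier values are bounded.

Use the coefficients of a given member of $\mathrm{Deep}_{m_2}$. By induction, $h_{t_i}\to y_i$ uniformly as $\eta\to0$. Finally, reset the weights entering the descendants of $t_{m_2}$ so that only $h_{t_{m_2}}$ reaches the output, along one path. This does not affect any $t_i$. Hence $\mathrm{Deep}_{m_2}\subseteq\mathcal F(G)$.

*Step 5: The wide class.* Take $T=T_1$, and let $t_*$ be its earliest member. We use $t_*$ as a linear neuron, to cancel the relay signal at the output.

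Delete the edges entering $T$ for the moment, and let $t\in T\setminus\{t_*\}$. There are $n+1$ disjoint paths from $X\cup\{t_*\}$ to $\mathrm{pa}(t)\cup\{o\}$. Indeed, a separator of size at most $n$ would have to be $X$ by (W), and $X$ misses the path from $t_*$ to $o$.

We can therefore fix the relay and output weights with three properties.

1. The output is $\lambda(x)+\sum_{t\in T}d_t\xi_t$, where $\lambda$ is linear and every $d_t\neq0$.
2. The parents of $t_*$ determine $x$ linearly.
3. For each $t\neq t_*$, the map from $(x,\xi_{t_*})$ to the values on $\mathrm{pa}(t)\cup\{o\}$ is injective when the other variables $\xi$ are zero.

Let $t_*$ emit $-\lambda(x)/d_{t_*}$. When the other variables $\xi$ are zero, the output now vanishes. By property 3, the parents of each $t\ne t_*$ then determine $x$ on their own.

For $t\ne t_*$, put $\xi_t=\eta c_th_t/d_t$. By induction in the topological order, $t$ recovers $x+O(\eta)$, so we can arrange that $h_t\to\rho(\ell_t(x))$ uniformly. The output is exactly $\eta\sum_{t\ne t_*}c_th_t$. Dividing by $\eta$ and adding a bias shows that $\mathrm{Wide}_{m_1}\subseteq\mathcal F(G)$. This proves (6).

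*Step 6: Both classes are dense.* Both classes increase with $m$, and $\bigcup_m\mathrm{Wide}_m$ is dense in $C(Q)$ by [5]. Let $\mathcal C$ be the closure of $\bigcup_m\mathrm{Deep}_m$. It contains $0$ and is invariant under $g\mapsto\rho(g)$. By Step 3, it is also invariant under $g\mapsto cg+\ell$.

If $\rho(t)=\max(t,at)$, its iterates converge to the ReLU. Hence $\mathcal C$ is invariant under $g\mapsto\max(g,\ell)$ and $g\mapsto\min(g,\ell)$. Hanin and Sellke [8] proved that the functions obtained from an affine function by finitely many such operations are dense in $C(Q)$.

If $\rho$ is smooth, take $\phi$ from (2) with $D=2$, and put $\delta=\tau/\phi_2$. Then $\mathcal C$ is invariant under

$$E_{\tau,\ell}(g)=\delta^{-1}\phi(\delta(g+\ell))-\ell=g+\tau(g+\ell)^2+O(\tau^2).$$

Uniformly for bounded $g$, we have $E_{-\tau,-\ell}(E_{\tau,\ell}(g))=(1+4\tau\ell)g+O(\tau^2)$. Iterating $k$ times with $\tau=1/(4k)$ is Euler's scheme, and the limit as $k\to\infty$ is $e^{\ell}g$. Therefore $\mathcal C$ is invariant under

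$$g\mapsto e^{\ell}(e^{-\ell}g+c)=g+ce^\ell .$$

It thus contains all exponential sums, which are dense by the Stone–Weierstrass theorem.

Given $f$ and $\varepsilon$, choose $m$ such that both $\mathrm{Wide}_m$ and $\mathrm{Deep}_m$ contain a function within $\varepsilon/2$ of $f$. For large $N$, (6) forces $m_1\ge m$ or $m_2\ge m$. ∎

**Remark 3:** One hidden layer and fully connected layers of width $n+1$ both satisfy the hypothesis of Theorem 3. The theorem shows that every large bottleneck-free graph can imitate one of the two mechanisms behind them. Robustness cannot be weakened to fullness: in a plain network of width $n$ every neuron is full, yet universality fails for monotone activations [10], [11].

### B. ReLU networks with shortcuts

With shortcuts, fullness is enough for the ReLU as well. This extends Proposition 3 of [1], with its original activation, to every dimension.

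**Theorem 4:** *For every $f\in C(Q)$ and $\varepsilon>0$, there is an $N$ such that every shortcut wiring with at least $N$ full neurons carries a ReLU network within $\varepsilon$ of $f$. In particular, this holds for every member of $\Omega_n^N$.*

**Analysis:** *Step 1: A tree.* Let $S_0$ be the set of full neurons. Each $v\in S_0$ is reached from the inputs by $n$ paths sharing only $v$. Shorten them to begin at their last nodes in $(X\cup S_0)\setminus\{v\}$. Lemma 6 now applies with $k=n-1$.

After discarding neurons by the pigeonhole principle, we obtain a set $S\subseteq S_0$ with $|S|\ge N/n^3$ and one set $Y$ of $n-1$ inputs such that $Y\Rightarrow_Ss$ for all $s\in S$. Let $u$ be the remaining input, and write $x=(u,y)$.

Shortening the original $n$ paths with respect to $S$ and applying (7) gives $p(s)\in S\cup\{u\}$ with $Y\cup\{p(s)\}\Rightarrow_Ss$. This defines a tree rooted at $u$. It has at least $\sqrt{|S|}$ leaves or a branch with at least $\sqrt{|S|}$ hidden neurons.

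*Step 2: Many leaves.* Let $T$ be the set of leaves. A set of fewer than $n$ nodes other than $s$ misses one of the paths from $Y\cup\{p(s)\}$ to $s$, and $p(s)\notin T$. Induction along the tree and Menger's theorem give $X\Rightarrow_Tt$ for every $t\in T$.

Use linear relays, and set the weights from $T$ to hidden neurons to zero. Each leaf can then compute any $(\ell(x))^+$, and the shortcuts add these functions. Hence $\mathrm{Wide}_{|T|}\subseteq\mathcal F(G)$.

*Step 3: A long branch.* Apply Step 4 of the preceding analysis to the branch, with $Y$ in place of $X$ and with $u$ as the signal of smallest amplitude. In the limit, its neurons compute

$$(u_{i-1}-\ell_i(y))^+,\qquad\text{where } u_0=u,\quad u_i=\max(u_{i-1},\ell_i(y)),$$

for any chosen $\ell_i$. Since the output reads these neurons and the inputs, every linear combination of the $u_i$ belongs to $\mathcal F(G)$.

Take the $\ell_i$ in consecutive pairs $t$ and $t+\theta\ell(y)$, where the thresholds $t$ increase strictly from pair to pair. Choose $\theta>0$ so small that $t+\theta\|\ell\|_\infty$ lies below the next threshold. After the first step of a pair, the state is $\max(u,t)$. The increment in the second step, divided by $\theta$, is

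$$\big(\ell(y)-(u-t)^+/\theta\big)^+. \tag{9}$$

This equals $\ell(y)^+$ for $u\le t$, vanishes for $u\ge t+\theta\|\ell\|_\infty$, and otherwise lies between these two values.

Choose $k$ so that $f$ changes by less than $\varepsilon/4$ when $u$ changes by at most $1/k$. For $0\le i\le k$, use [5] to choose a finite sum $f_i(y)$ of terms $c\,\ell(y)^+$ within $\varepsilon/4$ of $f(i/k,y)$.

Realize the terms of $f_k$ by (9), with thresholds greater than $1$. For each $i<k$, realize $q$ successive copies of the sum $(f_i-f_{i+1})/q$, with all transitions inside $(i/k,(i+1)/k)$.

At any $u\in[i/k,(i+1)/k]$, at most one copy is partly active. The total is therefore within $O(1/q)$ of a convex combination of $f_i(y)$ and $f_{i+1}(y)$. Each of these is within $\varepsilon/2$ of $f(u,y)$. For large $q$, the error is less than $\varepsilon$.

The required number of leaves in Step 2 and the required branch length in Step 3 depend only on $f$ and $\varepsilon$. Hence one value of $N$ serves all wirings. ∎

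**Remark 4:** Fan-in $n$ is the least fan-in that guarantees universality for every shortcut wiring. With fan-in $n-1$, all hidden neurons may lie behind a first layer of $n-1$ neurons. The output is then affine along some direction, so it cannot approximate $|x|^2$ arbitrarily well.

## V. EXAMPLES

**A ring with fan-in two.** Take nodes $(l,i)$ with $0\le l\le L$ and $i\in\mathbb Z/n\mathbb Z$, where layer $0$ is the input. Let $(l,i)$ read only $(l-1,i)$ and $(l-1,i+1)$. For $n\ge3$, no neuron is full.

A set $Z$ of at most $n-1$ nodes misses an entire column. If $l\ge n-1$ and $Z$ also misses layers $l-n+1,\dots,l$, then every node of layer $l$ can be reached from that column while avoiding $Z$. Hence $Z$ screens nodes in fewer than $n^2$ layers, and $\beta\ge L/n^2$. With shortcuts, these rings are smoothly universal by Theorem 1. Without shortcuts, they have width $n$ and are not even uniformly universal for tanh [10].

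**The Kolmogorov–Arnold approximator.** In the construction of [1, Proposition 2], each inner chain is screened by its input, and each of the $2n+1$ outer chains is screened by its first neuron. Thus $\beta\le3n+1$, however long the chains are.

This family is uniformly universal for smooth activations too. The proof of Theorem 2 applies verbatim for $n=1$, so the chains approximate continuous univariate functions, as that construction requires. By Proposition 2, however, the family is not smoothly universal. The derivatives in the "only if" part of Theorem 1 therefore cannot be omitted.

## VI. DISCUSSION

Theorem 1 gives a precise sense in which shortcuts extract all that a wiring can offer. If a family is smoothly universal for some choice of smooth activations, even one chosen separately for each neuron and target, then $\beta$ is unbounded by Proposition 2. After shortcuts are added, the family is smoothly universal with every fixed smooth activation.

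The criterion can also be evaluated. For fixed $n$ there are polynomially many candidate cuts, and the nodes screened by each are found by graph search. Greedy set cover then estimates $\beta$ within a logarithmic factor in polynomial time.

The results have limits. The constructions may need very large weights, and they say nothing about gradient descent or generalization. The exponents in (1) are not claimed to be optimal. For the ReLU, we have not proved that unbounded $\beta$ alone implies uniform universality. Without shortcuts, Theorem 3 is a sufficient condition with a sharp threshold, not a characterization.

## VII. CONCLUSION

One cut parameter decides which families of shortcut networks approximate all smooth functions with their derivatives, and Hilbert's obstruction is the only one. At fan-in $n$, every shortcut wiring attains the classical approximation rate with a smooth activation, and every sufficiently large one approximates a given continuous function with ReLU. Without shortcuts, fan-in $n+1$ guarantees uniform universality for every wiring.
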